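# The Cost of Symmetry in Replicable Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra proved that a $\rho$-replicable estimator of a distribution on $k$ symbols, with expected total-variation error $\alpha$, needs $\Omega(k^2/(\alpha^2\rho^2))$ samples. That model assumes that both runs give the symbols the same names. We ask what happens when the names may differ by an unknown element of a known permutation group $G$. For large $k$, small $\alpha$ and $\rho$, and every $1\le t\le k$, the largest sample complexity among groups of order at most $k^t$ is

$$\Theta\left(\frac{t\,k^2}{\alpha^2\rho^2}\right).$$

Thus the quadratic bound is tight, with no logarithmic loss, for every group of polynomial order, and every exponent between two and three occurs for larger groups. The upper bound uses nothing about $G$ except its order. It selects orbits replicably and uses them to reduce the sampling noise from $k$ effective dimensions to $O(t)$. The lower bound takes place near a single distribution, where symmetry forces the cells of an estimator to have large boundary. We also determine the complexity, up to constants, when the names are scrambled arbitrarily within given blocks.

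## 1 Introduction

A replicable analysis gives the same answer on two independent samples when its random seed is reused (Impagliazzo et al., 2022). For categorical data, the seed is not all that the two runs share. They also share a codebook that says which category is called $1$, which is called $2$, and so on. Sometimes only part of a codebook exists. Positions on a circular molecule have no origin, the nodes of a network may be anonymous, and two hospitals may code diagnoses differently. We would like the conclusions to coincide once the codes are translated.

Let $G\le S_k$ be the group of possible recodings. It acts on samples symbol by symbol, and on vectors by $(\pi x)_{\pi(i)}=x_i$. Call an estimator $A$ *$(G,\rho)$-replicable* if, for every distribution $p$ on $[k]$ and every $\pi\in G$,

$$\Pr_{r,\ S,S'\sim p^m}\{A(\pi S';r)=\pi A(S;r)\}\ge 1-\rho. \tag{1}$$

Here $r$ is the common seed and $S,S'$ are independent. The estimator knows $G$ but not $\pi$. It has *error* $\alpha$ if, for every $p$,

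$$\mathbb E_{r,S}\, d_{\rm TV}(A(S;r),p)\le\alpha. \tag{2}$$

Let $m_G(\alpha,\rho)$ be the least $m\ge1$ for which (1) and (2) can both hold.

The trivial group gives ordinary replicability. In that case Bun et al. (2023) proved the upper bound $O(k^2\log(1/\rho)/(\alpha^2\rho^2))$. Theorem 1 of Dewasurendra gives

$$m_{\{1\}}(\alpha,\rho)\ge c\,\frac{k^2}{\alpha^2\rho^2} \tag{3}$$

when $k$ is above a universal constant and $\alpha,\rho$ are below universal constants. Since $m_G$ grows with $G$, (3) holds for every group. We determine how far it can be raised in terms of $|G|$.

**Theorem 1 (Main result).** *There are universal constants $C,c,\alpha_0,\rho_0,k_0>0$ with the following properties.*

*(a) Let $k\ge2$, $t\ge1$ and $\alpha,\rho\in(0,1)$. Every $G\le S_k$ with $|G|\le k^t$ satisfies*
$$m_G(\alpha,\rho)\le C\,\frac{t\,k^2}{\alpha^2\rho^2}.$$

*(b) Let $k\ge k_0$ and $1\le t\le k$. Some $G\le S_k$ with $|G|\le k^t$ satisfies, for all $0<\alpha\le\alpha_0$ and $0<\rho\le\rho_0$,*
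$$m_G(\alpha,\rho)\ge c\,\frac{t\,k^2}{\alpha^2\rho^2}.$$

Specifying a recoding takes as much information as naming $\log_k|G|$ symbols. In the worst case, each of these missing names costs as much as the entire original problem. Cyclic, dihedral and one-dimensional affine recodings cost only a constant factor.

A particular group can be much cheaper than the worst group of its order. Our second result gives the complexity of each group in a natural family.

**Theorem 2 (Scrambled blocks).** *Partition $[k]$ into blocks of sizes $s_1,\dots,s_g$. Suppose that $G$ preserves every block and contains all even permutations of each single block. For $k\ge k_0$, $0<\alpha\le\alpha_0$ and $0<\rho\le\rho_0$,*
$$m_G(\alpha,\rho)=\Theta\left(\frac{\big(\sum_j s_j^{3/2}\big)^2}{\alpha^2\rho^2}\right),$$
*with universal implied constants.*

Blocks of size $s$ therefore cost $sk^2/(\alpha^2\rho^2)$, which is cubic in $k$ when nothing about the names is shared. Both theorems concern the number of samples. We make no claim about running time.

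**Why existing methods do not settle this problem.** The argument behind (3) applies to the trivial group, so it cannot exceed $k^2$. Estimators with quadratic cost attach public randomness to named coordinates, and recoding destroys this coordination. One might first compute a canonical naming from the data. However, if $p$ is nearly fixed by some elements of $G$, the two runs cannot break the resulting ties consistently. Averaging over these near-symmetries also fails, because their products can move $p$ a long way.

**Our approach.** The lower bound turns this obstruction into a proof. We construct $t+1$ involutions that each barely move a linear ramp $p_0$, that have no common fixed point near $p_0$, and that generate a group of order at most $k^t$. Every accurate output is moved by one of them. Its cell is then disjoint from an image of comparable Gaussian measure, and isoperimetry supplies the boundary.

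For the upper bound, the runs first agree on a $G$-orbit near the data, which requires no names. Each run replaces its data by a regularized average of that orbit. Doing this twice, at different scales and with a random regularization strength, leaves as much total variance as $O(t)$ coordinates of the original noise. The runs can then afford a rounding rule that treats all symbols alike.

## 2 Related work

Hopkins et al. (2024) connected replicable mean estimation to partitions of small surface area. Dewasurendra adapted this connection to expected total-variation loss. From that paper we take the outer structure of the lower bound: fix a seed, form canonical cells, and charge their thickenings to disagreement. There, accuracy makes the cells small. Our prior is concentrated within one accuracy ball, so a different mechanism is needed.

The closest geometric work is Braverman and Minzer (2020). They showed that permutation-symmetric tiles for $\mathbb Z^n$ have least surface area $\Theta(n/\sqrt{\log n})$, compared with $\Theta(\sqrt n)$ for unrestricted tiles (Kindler et al., 2008). Two ideas used here appear in their work: nearly equal coordinates create boundary, and a symmetric rounding rule should cut in a randomly chosen gap between coordinates. Their theorems concern periodic tilings and the full symmetric group. Linear ramps also occur as almost invariant vectors in the study of Kazhdan constants (Bacher and de la Harpe, 1994).

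Liu and Ye (2024) studied replicable testers that ignore labels. Aamand et al. (2025) and Banihashem et al. (2026) showed that label invariance can be imposed on symmetric problems at little cost. A histogram must instead move with the labels. A public random relabeling arranges this for the law of the output, but (1) compares outputs under the same seed.

Our estimator uses correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019) and the $Q$-aggregation objective of Dai et al. (2012). For the trivial group, Theorem 1(a) removes the logarithm left open by Dewasurendra. We regard this case as a by-product, since it is also accessible through Gaussian noise and correlated sampling, as used by Karbasi et al. (2023). We know of no earlier bound for a general group of recodings.

## 3 Preliminaries

Write $\Delta_k$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $\Phi,\phi$ for the standard normal cdf and density. Logarithms are natural.

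It is convenient to allow private coins in addition to the seed. An estimator $\tilde A$ with private coins is *symmetric* if $\tilde A(\pi S;r)$ and $\pi\tilde A(S;r)$ have the same law for all fixed $S$, $r$ and $\pi\in G$. Its *disagreement* is the largest probability, over $p$, that two runs differ when they share only $r$.

**Lemma 3 (Normal forms).** *The following conversions preserve the sample size.*

1. *An estimator satisfying (1) and (2) yields a symmetric estimator with error $\alpha$, disagreement at most $\rho$, and finite range for each seed.*
2. *A symmetric estimator with error $\alpha/2$ and disagreement at most $\rho/5$ yields an estimator without private coins that satisfies (1) and (2).*

The proof is in Appendix A.

We use two standard facts about a Gaussian measure $\gamma$ with covariance $\delta^2I$. The first is that a bounded Lipschitz function $f\ge0$ with $\gamma\{f>0\}\le\Phi(1/2)$ satisfies

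$$\int\|\nabla f\|\,d\gamma\ge\frac1{2\delta}\int f\,d\gamma. \tag{4}$$

Indeed, a set of measure $u$ has Gaussian perimeter at least $\phi(\Phi^{-1}(u))/\delta$ (Borell, 1975; Sudakov and Tsirelson, 1978). The ratio $\phi(\Phi^{-1}(u))/u$ is decreasing and exceeds $1/2$ at $u=\Phi(1/2)$. Coarea over the level sets of $f$ gives (4).

The second is the Gaussian Poincaré inequality (Boucheron et al., 2013), applied to each coordinate. If $\Psi$ is a Lipschitz vector-valued map and $x,x'\sim\gamma$ are independent, then

$$\mathbb E\|\Psi(x)-\Psi(x')\|^2\le2\delta^2\,\mathbb E\|\nabla\Psi(x)\|_F^2. \tag{5}$$

## 4 A symmetry partition principle

Let $B_1,\dots,B_g$ be disjoint nonempty subsets of $[k]$. Let $b\in\Delta_k$ be positive and constant on each $B_j$, and zero elsewhere. On the space $V$ of vectors supported on $\bigcup_jB_j$, put $\|v\|_b^2=\sum_i v_i^2/b_i$. Fix a point $p_0$ of the convex set

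$$K=\{p\in\Delta_k\cap V: p\ge b/2\}.$$

For each $j$, let $G_j\subseteq G$ be a set of permutations that fix every symbol outside $B_j$. For $y\in\Delta_k$, define

$$J(y)=\{j:\pi y\ne y\text{ for some }\pi\in G_j\}.$$

**Proposition 4 (Symmetry to boundary).** *Let $\delta_1,\dots,\delta_g,\Lambda>0$. Suppose:*

1. *$\|\pi p_0-p_0\|_b\le\delta_j$ for all $j$ and all $\pi\in G_j$.*
2. *$\sum_j|B_j|\delta_j^2\le\alpha^2$.*
3. *$\sum_{j\in J(y)}\delta_j^{-2}\ge\Lambda$ whenever $d_{\rm TV}(y,p_0)\le16\alpha$.*

*Then $m_G(\alpha,\rho)\ge\Lambda/(128\rho)^2$ for all $0<\rho\le1/48$.*

*Proof.* Distances and gradients refer to $\|\cdot\|_b$. Let $\gamma=\bigotimes_j\gamma_j$ be the Gaussian measure on $V$ with mean $p_0$ and covariance $\delta_j^2I$ on block $j$, in this geometry. Let $p_v$ be the point of $K$ nearest to $v$. The map $v\mapsto p_v$ is $1$-Lipschitz and commutes with the elements of every $G_j$. Cauchy–Schwarz and assumption 2 give

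$$\int d_{\rm TV}(p_v,p_0)\,d\gamma\le\frac12\int\|v-p_0\|_b\,d\gamma\le\frac\alpha2.$$

*Canonical cells.* Take the symmetric estimator of Lemma 3, with $m=m_G(\alpha,\rho)$. For a seed $r$, draw $v\sim\gamma$ and sample from $p_v$. Let $L_r$ be the expected total-variation distance from the output to $p_0$, and let $D_r$ be the probability that two runs differ. Since $\mathbb E_r[L_r/(2\alpha)+D_r/\rho]\le2$, some seed has $L_r\le4\alpha$ and $D_r\le2\rho$. Fix it.

Let $h_y(v)$ be the probability of output $y$ under $p_v$. Define the open sets $F_y=\{h_y>3/4\}$ and the remainder $N=V\setminus\bigcup_yF_y$. On $N$ we have $\sum_yh_y^2\le3/4$, so $\gamma(N)\le8\rho$.

Call $y$ *accurate* if $d_{\rm TV}(y,p_0)\le16\alpha$. The cells of inaccurate outputs have total measure at most $L_r/(12\alpha)\le1/3$. Hence

$$\sum_{y\text{ accurate}}\gamma(F_y)\ge\frac23-8\rho\ge\frac12. \tag{6}$$

*Thickening.* Since $p_{v'}\ge b/2$, we have $D_{\rm KL}(p_v\|p_{v'})\le\chi^2(p_v,p_{v'})\le2\|v-v'\|_b^2$. Pinsker's inequality gives

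$$d_{\rm TV}(p_v^m,p_{v'}^m)\le\sqrt m\,\|v-v'\|_b.$$

Put $R=1/(4\sqrt m)$, and let $U_y$ be the open $R$-neighborhood of $F_y$. Then $h_y>1/2$ on $U_y$. The sets $U_y$ are therefore disjoint, and $U_y\setminus F_y\subseteq N$. Symmetry gives $h_{\pi y}(\pi v)=h_y(v)$, and so $\pi U_y=U_{\pi y}$ for $\pi\in G_j$.

*Sections.* Fix an accurate $y$ with $F_y\neq\emptyset$, an index $j\in J(y)$, and $\pi\in G_j$ with $\pi y\ne y$. Freeze the coordinates outside $B_j$, and let $U$ be the resulting section of $U_y$. Since $\pi$ fixes the frozen coordinates, $U\cap\pi U=\emptyset$.

The measures $\gamma_j$ and $\pi_*\gamma_j$ have the same covariance $\delta_j^2I$, and their means are at most $\delta_j$ apart. Their total-variation distance is therefore at most $2\Phi(1/2)-1$. It follows that

$$\gamma_j(U)=\pi_*\gamma_j(\pi U)\le1-\pi_*\gamma_j(U)\le2\Phi(1/2)-\gamma_j(U).$$

Thus every such section has measure at most $\Phi(1/2)$.

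*Boundary.* Let $f=(1-\operatorname{dist}(\cdot,F_y)/R)_+$, and write $\nabla_jf$ for its gradient in block $j$. Applying (4) on each section gives

$$\int\|\nabla_jf\|_b\,d\gamma\ge\frac{\gamma(F_y)}{2\delta_j}\qquad(j\in J(y)).$$

The full gradient has norm at most $1/R$ and vanishes almost everywhere outside $U_y\setminus F_y$. Minkowski's inequality and assumption 3 now yield

$$\frac{\gamma(U_y\setminus F_y)}R\ge\Bigg(\sum_{j\in J(y)}\Big(\int\|\nabla_jf\|_b\,d\gamma\Big)^2\Bigg)^{1/2}\ge\frac{\sqrt\Lambda}2\,\gamma(F_y).$$

Summing over accurate $y$ and using (6) gives $8\rho\ge R\sqrt\Lambda/4=\sqrt\Lambda/(16\sqrt m)$. ∎

## 5 Ramps and folded paths

### 5.1 A ramp is nearly invariant

Put $a=192\alpha$, and assume $a\le1/2$. Identify a block with $[s]$, where $s\ge2$, and give it total mass $\beta$. On this block define

$$b_i=\frac\beta s,\qquad p_0(i)=\frac\beta s\left(1+a\,\frac{2i-s-1}s\right). \tag{7}$$

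Then $p_0\ge b/2$. A permutation $\pi$ of the block satisfies

$$\|\pi p_0-p_0\|_b^2=\frac{4a^2\beta}{s^3}\sum_{i=1}^s(\pi(i)-i)^2. \tag{8}$$

The value $\beta/s$ is a median of the ramp. So every $y$ that is constant on the block satisfies

$$\frac12\sum_{i=1}^s|y_i-p_0(i)|\ge\frac{a\beta}{2s^2}\left\lfloor\frac{s^2}2\right\rfloor\ge\frac{a\beta}6=32\alpha\beta. \tag{9}$$

### 5.2 A small group connects the ramp

We need generators that each make few adjacent swaps, and that together make all of them. Folding the path keeps the generated group small.

**Lemma 5 (Folded path).** *Let $s=\ell t$ for positive integers $\ell,t$. There are $\pi_0,\dots,\pi_t\in S_s$ such that:*

1. *each is a product of at most $\ell$ disjoint adjacent transpositions;*
2. *every transposition $(i\ \ i{+}1)$ occurs in one of them;*
3. *they generate a group of order at most $(2s)^t$.*

*Proof.* Write $1,\dots,s$ in $\ell$ rows of length $t$. Fill the odd rows from left to right and the even rows from right to left.

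For $1\le c<t$, let $\pi_c$ exchange columns $c$ and $c+1$ in every row. Let $\pi_t$ act only on column $t$, by the row permutation $\tau=(1\,2)(3\,4)\cdots$. Let $\pi_0$ act only on column $1$, by $\tau'=(2\,3)(4\,5)\cdots$. The swaps in these permutations are exactly the steps of the folded path, which proves the first two claims.

The product $\tau\tau'$ is an $\ell$-cycle. Hence $\Gamma=\langle\tau,\tau'\rangle$ has order at most $2\ell$. Every product of the $\pi_c$ permutes the columns and acts on the rows of each column by an element of $\Gamma$. There are at most $t!\,(2\ell)^t\le(2s)^t$ such permutations. ∎

## 6 An estimator for every group

### 6.1 Rounding needs no names

**Lemma 6 (Gap rounding).** *Partition $[k]$ into blocks $B_j$ of sizes $s_j$, and choose widths $W_j>0$. There is a random map $\mathsf{Rnd}:\mathbb R_+^k\to\mathbb R_+^k$ with the following properties. Every realization commutes with all permutations that preserve each block, and moves each coordinate in $B_j$ by at most $W_j$. For all $x,x'$,*
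$$\Pr\{\mathsf{Rnd}(x)\ne\mathsf{Rnd}(x')\}\le6\Bigg(\sum_j\frac{s_j}{W_j^2}\sum_{i\in B_j}(x_i-x_i')^2\Bigg)^{1/2}.$$

With one block and width $\varepsilon/\sqrt k$, the Euclidean error is at most $\varepsilon$ and the separation probability is at most $6k\|x-x'\|/\varepsilon$. Agreeing only on an orbit is cheaper by a factor $\sqrt k$.

**Lemma 7 (Orbit selection).** *For every $G$ and $\eta>0$, there is a random map $\mathsf{Orb}_\eta$ from $\mathbb R_+^k$ to $G$-orbits in $\mathbb R_+^k$ with the following properties. Every realization satisfies $\mathsf{Orb}_\eta(\pi x)=\mathsf{Orb}_\eta(x)$ for $\pi\in G$, and $\operatorname{dist}(x,\mathsf{Orb}_\eta(x))\le\eta$. For all $x,x'$,*
$$\Pr\{\mathsf{Orb}_\eta(x)\ne\mathsf{Orb}_\eta(x')\}\le6\sqrt k\,\|x-x'\|/\eta.$$

Both lemmas are proved in Appendix B.

### 6.2 A nearby orbit removes most of the noise

Let $\mathcal O\subset\mathbb R_+^k$ be a $G$-orbit with $\log|\mathcal O|\le L$. For a point $x$ and a probability vector $w$ on $\mathcal O$, put

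$$\bar w=\sum_zw_zz,\qquad e(w)=\sum_zw_z\|x-z\|^2,\qquad \mathcal E(w)=\tfrac12\|x-\bar w\|^2+\tfrac12e(w).$$

For $T>0$, let $w$ minimize $\mathcal E(w)+T\,D_{\rm KL}(w\|{\rm unif})$. Define $M_{\mathcal O,T}(x)=\bar w$ and $e_T(x)=e(w)$.

**Lemma 8 (Orbit averaging).** *The map $M=M_{\mathcal O,T}$ is smooth, takes values in $\mathbb R_+^k$, and commutes with $G$. With $d=\operatorname{dist}(x,\mathcal O)$, it satisfies*

$$\|\nabla M(x)\|_{\rm op}\le2,\qquad\|\nabla M(x)\|_F^2\le\frac{e_T(x)}T, \tag{10}$$

$$\|M(x)-x\|^2\le e_T(x)\le2d^2+2TL, \tag{11}$$

$$\int_{T_0}^\infty\frac{e_T(x)}T\,\frac{dT}T\le\frac{2d^2}{T_0}+2L\qquad\text{for every }T_0>0. \tag{12}$$

The proof is in Appendix C. For a single $T\ge d^2/L$, the squared Frobenius norm is $O(L)$. By (12), all such scales together share a budget of $O(L)$. A random choice among $\Theta(\log k)$ scales therefore gives $O(L/\log k)$. To make room for these scales we need an orbit much closer than the target accuracy, which is why the estimator averages twice.

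### 6.3 Counts can be made Gaussian

A Poisson$(n)$ number of samples gives independent counts $N_i\sim{\rm Poisson}(np_i)$. Using private coins, draw independent chi-square variables $X_i$ with $2N_i+1$ degrees of freedom. For $u\ge0$,

$$\mathbb E e^{-uX_i}=(1+2u)^{-1/2}\exp\left(-\frac{2np_iu}{1+2u}\right).$$

This is the Laplace transform of $(Z_i+\sqrt{2np_i})^2$ for a standard normal $Z_i$. Hence the vector with entries $x_i=\sqrt{X_i/(2n)}$ has the law of

$$|\sqrt p+\sigma Z|,\qquad Z\sim N(0,I_k),\qquad\sigma^2=\frac1{2n}, \tag{13}$$

where the root and absolute value are taken entrywise. The absolute value has an orthogonal Jacobian almost everywhere. So (5), with $\delta=\sigma$, also holds for smooth Lipschitz functions of this vector.

### 6.4 The estimator

Suppose $|G|\le k^t$. Put $L=t\log k$, fix $\varepsilon>0$, and let $\eta=\varepsilon k^{-1/4}$. The seed consists of four independent objects:

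- the maps $\mathsf{Orb}_\varepsilon$ and $\mathsf{Orb}_\eta$;
- the map $\mathsf{Rnd}$ for one block of width $\varepsilon/\sqrt k$;
- a number $T\in[\eta^2/L,\varepsilon^2/L]$ with density $2/(T\log k)$.

From three independent copies $x^1,x^2,x^3$ of (13), compute

$$\begin{aligned}\mathcal O_1&=\mathsf{Orb}_\varepsilon(x^1),& M_1&=M_{\mathcal O_1,\varepsilon^2/L},\\ \mathcal O_2&=\mathsf{Orb}_\eta(M_1(x^2)),& M_2&=M_{\mathcal O_2,T},\end{aligned}$$

and then $z=\mathsf{Rnd}(M_2(M_1(x^3)))$. Output the distribution $(z_i^2/\|z\|^2)_i$, or the uniform distribution if $z=0$.

Applying $\pi\in G$ to all three inputs leaves both orbits unchanged and applies $\pi$ to the output. The estimator is therefore symmetric.

**Proposition 9 (Stability and accuracy).** *If $\kappa:=\sigma k\sqrt t/\varepsilon\le1/6$, this estimator has disagreement at most $101\kappa$ and error $14\varepsilon$.*

*Proof.* The hypothesis gives $k\sigma^2\le\varepsilon^2/36$ and $L\sigma^2\le\eta^2/36$.

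Let $\tilde x^1,\tilde x^2,\tilde x^3$ be the inputs of a second run. Throughout, $M_1$ and $M_2$ are the maps of the first run. The runs agree provided that none of the following pairs is separated:

- $x^1$ and $\tilde x^1$, by $\mathsf{Orb}_\varepsilon$;
- $M_1(x^2)$ and $M_1(\tilde x^2)$, by $\mathsf{Orb}_\eta$;
- $M_2(M_1(x^3))$ and $M_2(M_1(\tilde x^3))$, by $\mathsf{Rnd}$.

Each pair is independent of the map applied to it, so Lemmas 6 and 7 apply conditionally.

*First pair.* By (5), $\mathbb E\|x^1-\tilde x^1\|^2\le2k\sigma^2$. The separation probability is at most $6\sqrt2\,k\sigma/\varepsilon\le9\kappa$.

*Second pair.* Let $x,x'$ be fresh independent copies of (13). Since $\operatorname{dist}(x,\mathcal O_1)\le\varepsilon+\|x-x^1\|$,

$$\mathbb E\operatorname{dist}(x,\mathcal O_1)^2\le2\varepsilon^2+4k\sigma^2\le3\varepsilon^2.$$

By (11), $\mathbb E\,e_{\varepsilon^2/L}(x)\le8\varepsilon^2$. By (10), $\mathbb E\|\nabla M_1(x)\|_F^2\le8L$. Using (11) again, and (5) conditionally on $\mathcal O_1$, we get

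$$\mathbb E\|M_1(x)-x\|^2\le8\varepsilon^2,\qquad\mathbb E\|M_1(x)-M_1(x')\|^2\le16L\sigma^2. \tag{14}$$

The separation probability is at most $24\sigma\sqrt{kL}/\eta$. This is at most $24\kappa$, because $\log k\le\sqrt k$.

*Third pair.* Put $u=M_1(x^3)$. Then $\operatorname{dist}(u,\mathcal O_2)\le\eta+\|M_1(x^3)-M_1(x^2)\|$, so (14) gives

$$\mathbb E\operatorname{dist}(u,\mathcal O_2)^2\le2\eta^2+32L\sigma^2\le3\eta^2. \tag{15}$$

The number $T$ is independent of $(u,\mathcal O_2)$. Apply (10) and (12) with $T_0=\eta^2/L$ to obtain

$$\mathbb E\|\nabla M_2(u)\|_F^2\le\frac2{\log k}\,(6L+2L)=16t.$$

Since $\|\nabla M_1\|_{\rm op}\le2$, the chain rule gives $\mathbb E\|\nabla(M_2\circ M_1)(x^3)\|_F^2\le64t$. The vectors $x^3,\tilde x^3$ are independent of $(M_1,M_2)$. Hence (5) yields

$$\mathbb E\|M_2(M_1(x^3))-M_2(M_1(\tilde x^3))\|^2\le128t\sigma^2.$$

The separation probability is at most $6\sqrt{128}\,\kappa\le68\kappa$. The three bounds sum to $101\kappa$.

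*Accuracy.* By (11), (15) and $TL\le\varepsilon^2$, we have $\mathbb E\|M_2(u)-u\|^2\le8\varepsilon^2$. Adding the displacements caused by rounding, the two averages, and sampling gives

$$\mathbb E\|z-\sqrt p\|\le\varepsilon+2\sqrt8\,\varepsilon+\sigma\sqrt k\le7\varepsilon.$$

If $z\ne0$, Cauchy–Schwarz bounds the total-variation error by $\big\|z/\|z\|-\sqrt p\big\|\le2\|z-\sqrt p\|$. The last expression also bounds the error when $z=0$. ∎

## 7 Proofs of the main theorems

**Theorem 1(a).** Take $\varepsilon=\alpha/30$, $n=\lceil10^6tk^2/(\varepsilon^2\rho^2)\rceil$ and $m=6n$. Then $\kappa\le\rho/1000$.

The estimator of Section 6.4 requests a Poisson$(3n)$ number of samples. If the request exceeds $m$, output the uniform distribution. This preserves symmetry, and Chebyshev's inequality bounds its probability by $1/(3n)$. By Proposition 9, the error is at most $14\varepsilon+1/(3n)\le\alpha/2$. The disagreement is at most $101\kappa+2/(3n)\le\rho/5$. Lemma 3 completes the proof. ∎

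**Theorem 1(b).** Replacing $t$ by $\min\{\lfloor t\rfloor,\lfloor k/2\rfloor\}$ loses at most a factor of three. So assume that $t\le k/2$ is an integer. Put $\ell=\lfloor k/(2t)\rfloor$ and $s=\ell t$, so that $k/4\le s\le k/2$. Let $G$ be the group of Lemma 5, fixing the remaining symbols. Then $|G|\le k^t$.

Apply Proposition 4 with the single block $[s]$, the ramp (7) of mass one, and $G_1=\{\pi_0,\dots,\pi_t\}$. By (8), assumption 1 holds with

$$\delta_1^2=\frac{8a^2\ell}{s^3}=\frac{8a^2}{ts^2}.$$

Assumption 2 holds once $s\ge8\cdot192^2$. A distribution fixed by every $\pi_c$ is constant on $[s]$, so by (9) it is at distance at least $32\alpha$ from $p_0$. Assumption 3 therefore holds with

$$\Lambda=\delta_1^{-2}\ge\frac{tk^2}{128a^2}.$$

Since $a=192\alpha$, the bound follows. ∎

**Theorem 2.** Write $Y=\sum_js_j^{3/2}$, so that $Y\ge k$.

For the upper bound, apply Lemma 6 to the empirical distribution $\hat p$ with $W_j=\alpha\sqrt{s_j}/(2Y)$, and normalize the result. Rounding moves $\hat p$ by at most $\alpha/2$ in $\ell_1$. The normalized vector is therefore within $\alpha/2$ of $\hat p$ in total variation. Also,

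$$\mathbb E\,d_{\rm TV}(\hat p,p)\le\tfrac12\sqrt{k/m},\qquad\mathbb E\|\hat p-\hat p'\|^2\le2/m,$$

where $\hat p'$ comes from an independent sample. Two runs differ with probability at most $(12Y/\alpha)\sqrt{2/m}$. The estimator commutes with $G$ for every seed, so $m=\lceil288Y^2/(\alpha^2\rho^2)\rceil$ gives both (1) and (2).

For the lower bound, let $Y'$ be the part of $Y$ that comes from blocks with $s_j\ge1000$. If $Y'<Y/2$, then $Y\le64k$ and (3) suffices.

Otherwise keep only these large blocks. Put a ramp of mass $\beta_j=s_j^{3/2}/Y'$ on block $j$, and let $G_j$ consist of its three-cycles $(i\ \ i{+}1\ \ i{+}2)$. By (8), assumption 1 of Proposition 4 holds with

$$\delta_j^2=\frac{24a^2\beta_j}{s_j^3}=\frac{24a^2}{\beta_jY'^2}.$$

Assumption 2 holds because $\sum_js_j\delta_j^2\le24a^2/10^6\le\alpha^2$.

If $j\notin J(y)$, then $y$ is constant on block $j$. When $d_{\rm TV}(y,p_0)\le16\alpha$, (9) therefore forces $\sum_{j\in J(y)}\beta_j\ge1/2$. So assumption 3 holds with $\Lambda=Y'^2/(48a^2)\ge Y^2/(192a^2)$. ∎

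Recall that a transitive group is *primitive* if it preserves no nontrivial partition of $[k]$. Such groups exhibit a gap.

**Corollary 10 (Primitive groups).** *Let $G$ be primitive, with $k,\alpha,\rho$ in the range of Theorem 2. If $G$ contains the alternating group $A_k$, then $m_G(\alpha,\rho)=\Theta(k^3/(\alpha^2\rho^2))$. Otherwise $m_G(\alpha,\rho)=O(k^{5/2}/(\alpha^2\rho^2))$.*

The first case is Theorem 2 with one block. For the second, Maróti (2002) proved that a primitive group not containing $A_k$ has order less than $50k^{\sqrt k}$. Apply Theorem 1(a) with $t=\sqrt k+6$.

## 8 Discussion

The number $t$ enters the two bounds for different reasons. In the lower bound, dividing the swaps among $t+1$ generators reduces the squared displacement of each by a factor $t$. In the upper bound, an orbit has entropy at most $t\log k$, and this is spread over $\Theta(\log k)$ scales. The folded path spends $O(\log k)$ entropy per generator, which is why the bounds meet.

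The lower bounds do not depend on an adversarial recoding. Appendix A uses (1) only on average over a uniform $\pi\in G$.

We have not determined $m_G$ for every individual group. Order alone cannot do so: swapping within $k/2$ fixed pairs gives a group of order $2^{k/2}$, and its cost is quadratic by Theorem 2. A natural open case is a distribution on the $k=\binom n2$ edges of a network with unnamed vertices. Our results place its alphabet dependence between $k^2$ and $k^{5/2}$. It is also open whether Theorem 1(a) can be attained in time polynomial in the sample size when $G$ is given by generators.

## References

- Aamand, A., Aliakbarpour, M., Chen, J. Y., Narayanan, S., and Silwal, S. (2025). On the structure of replicable hypothesis testers. arXiv:2507.02842.
- Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
- Bacher, R. and de la Harpe, P. (1994). Exact values of Kazhdan constants for some finite groups. *Journal of Algebra*, 163(2):495–515.
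- Banihashem, K., Bateni, M., Esfandiari, H., Goudarzi, S., and Hajiaghayi, M. (2026). Replicable composition. arXiv:2604.10423.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30(2):207–216.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Braverman, M. and Minzer, D. (2020). Optimal tiling of the Euclidean space using symmetric bodies. arXiv:2011.04071.
- Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, pages 520–527.
- Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3):1878–1905.
- Dewasurendra, P. The quadratic cost of replicable distribution estimation. Manuscript.
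- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. arXiv:2406.02628.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *STOC*, pages 818–831.
- Karbasi, A., Velegkas, G., Yang, L. F., and Zhou, F. (2023). Replicability in reinforcement learning. In *NeurIPS*.
- Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. In *FOCS*.
- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49(5):616–639.
- Liu, S. and Ye, C. (2024). Replicable uniformity testing. In *NeurIPS*.
- Maróti, A. (2002). On the orders of primitive groups. *Journal of Algebra*, 258(2):631–640.
- Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18.

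## A Normal forms

We prove Lemma 3.

For the first conversion, draw $u\in G$ uniformly with private coins, and set $\tilde A(S;r)=u^{-1}A(uS;r)$. This estimator is symmetric, has finite range for each $r$, and inherits (2). Two runs with coins $u,u'$ agree exactly when

$$A\big((u'u^{-1})\,uS';r\big)=(u'u^{-1})A(uS;r).$$

This is the event in (1) for the distribution $up$ and the recoding $u'u^{-1}$.

For the second conversion, let $\nu_{S,r}$ be the law of $\tilde A(S;r)$ over the private coins. If it has an atom of mass above $1/2$, let $A(S;r)$ be that atom. Otherwise let $A(S;r)$ be its mean. Then $A(\pi S;r)=\pi A(S;r)$ for every $\pi\in G$. In both cases

$$d_{\rm TV}(A(S;r),p)\le2\int d_{\rm TV}(y,p)\,d\nu_{S,r}(y),$$

which gives (2). In both cases we also have

$$\Pr\{A\ne\tilde A\mid S,r\}\le2\Big(1-\sum_y\nu_{S,r}(y)^2\Big),$$

where the sum is over atoms. By Jensen's inequality,

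$$\mathbb E_{r,S}\sum_y\nu_{S,r}(y)^2\ge\mathbb E_r\sum_y\big(\mathbb E_S\,\nu_{S,r}(y)\big)^2\ge1-\frac\rho5.$$

Hence $\Pr\{A\ne\tilde A\}\le2\rho/5$. Two runs of $A$ differ with probability at most $2\rho/5+\rho/5+2\rho/5=\rho$. Since $A$ commutes with $G$, this is (1).

## B Gap rounding and orbit selection

We prove Lemmas 6 and 7.

### B.1 Correlated sampling

Attach independent standard exponential variables $E_\omega$ to the points of a countable set. For a finitely supported law $P$, select the point that minimizes $E_\omega/P(\omega)$, breaking ties in a fixed order. This point has law $P$. If $\omega$ lies in the supports of both $P$ and $P'$, conditioning on $E_\omega$ shows that both select it with probability

$$\Bigg(\sum_{\omega'}\max\Big\{\frac{P(\omega')}{P(\omega)},\frac{P'(\omega')}{P'(\omega)}\Big\}\Bigg)^{-1}\ge\frac{\min\{P(\omega),P'(\omega)\}}{1+d_{\rm TV}(P,P')}. \tag{16}$$

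Summing over $\omega$ shows that the selections differ with probability at most $2d_{\rm TV}(P,P')$.

### B.2 A stable law on cuts

For each block $j$ and integer $q\ge0$, consider the window $[qW_j,(q+1)W_j)$. For $H\subseteq B_j$, let $\lambda_{j,q,H}(x)$ be the length of the set of thresholds $\theta$ in this window for which

$$\{i\in B_j:x_i>\theta\}=H.$$

The sets $H$ of positive length are nested, so there are at most $s_j+1\le2s_j$ of them. Their lengths sum to $W_j$. The vector $\lambda_{j,q}(x)$ of these lengths therefore satisfies

$$\|\lambda_{j,q}(x)\|^2\ge\frac{W_j^2}{2s_j}. \tag{17}$$

Independently for each window, choose a set $H_{j,q}$ with probability proportional to its squared length. Call the joint law $Q_x$. It has finite support, since all sufficiently high windows choose the empty set. Define the rounded vector by

$$z_i=W_j\,\#\{q:i\in H_{j,q}\}\qquad(i\in B_j).$$

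Windows below $x_i$ always include $i$, and windows above $x_i$ never do. Hence $|z_i-x_i|\le W_j$.

For fixed $j$, the map $(x_i)_{i\in B_j}\mapsto(\lambda_{j,q,H}(x))_{q,H}$ is continuous and piecewise affine. On each piece, its nonzero entries are the consecutive differences in the sorted list of the coordinates and the multiples of $W_j$. Each coordinate enters two differences. The map is therefore $2$-Lipschitz in the Euclidean norm.

For nonzero vectors $\lambda,\lambda'$, expanding the squares gives

$$\left\|\frac\lambda{\|\lambda\|}-\frac{\lambda'}{\|\lambda'\|}\right\|^2\le\frac{\|\lambda-\lambda'\|^2}{\|\lambda\|\,\|\lambda'\|}.$$

The normalized vector $\lambda_{j,q}/\|\lambda_{j,q}\|$ is the square root of the law of $H_{j,q}$. Squared Hellinger distance is subadditive over products. With (17), this gives

$$d_{\rm TV}(Q_x,Q_{x'})^2\le\big\|\sqrt{Q_x}-\sqrt{Q_{x'}}\big\|^2\le8\sum_j\frac{s_j}{W_j^2}\sum_{i\in B_j}(x_i-x'_i)^2. \tag{18}$$

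### B.3 Sampling without names

Call $(|H_{j,q}|)_{j,q}$ the *shape* of an array of cuts. Because the possible cuts are nested, an array in the support of $Q_x$ is determined by its shape and $x$.

Attach the exponential variables to shapes. Select a shape according to its law under $Q_x$, recover the array, and let $\mathsf{Rnd}(x)$ be the corresponding vector $z$. A permutation that preserves each block leaves the law of the shape unchanged. Every realization of $\mathsf{Rnd}$ therefore commutes with it.

Suppose that an array $H$ lies in the supports of both $Q_x$ and $Q_{x'}$. Its shape then has probabilities $Q_x(H)$ and $Q_{x'}(H)$ under the two laws. Passing to shapes does not increase total variation. So by (16), both inputs select $H$ with probability at least

$$\frac{\min\{Q_x(H),Q_{x'}(H)\}}{1+d_{\rm TV}(Q_x,Q_{x'})}.$$

Summing over $H$ bounds the separation probability by $2d_{\rm TV}(Q_x,Q_{x'})$. Since $2\sqrt8<6$, (18) proves Lemma 6.

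For Lemma 7, use singleton blocks with common width $\eta/\sqrt k$. Under $Q_x$, the coordinates of $z$ are drawn independently by the same rule, and $\|z-x\|\le\eta$. The law of the orbit $Gz$ is therefore the same at $x$ and at $\pi x$ for $\pi\in G$. Attach the exponential variables to orbits of grid points, and select $\mathsf{Orb}_\eta(x)$ from this law. Passing to orbits does not increase total variation, so (16) and (18) give the stated bound.

## C Orbit averaging

We prove Lemma 8.

The objective is strictly convex in $w$, and the entropy term makes its unique minimizer positive. Uniqueness shows that $M$ commutes with $G$. Its values lie in the convex hull of $\mathcal O$, and hence in $\mathbb R_+^k$.

Put $\theta=2x-\bar w$. The first-order condition is

$$w_z\propto\exp\left(\frac{\langle\theta,z\rangle-\|z\|^2/2}T\right).$$

Let $\psi(\theta)$ be $T$ times the logarithm of the normalizing sum. Then $\nabla\psi(\theta)=\bar w$ and $\nabla^2\psi(\theta)=\Sigma/T$, where $\Sigma$ is the covariance matrix of $w$. In particular,

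$$\theta+\nabla\psi(\theta)=2x.$$

The left side is the gradient of a smooth strongly convex function, so it is a diffeomorphism in $\theta$. Thus $M$ is smooth, and differentiation gives

$$\nabla M(x)=2\Sigma(TI+\Sigma)^{-1}.$$

An eigenvalue $\lambda$ of $\Sigma$ becomes $2\lambda/(T+\lambda)$. This is at most $2$, and its square is at most $\lambda/T$. Also,

$$e_T(x)=\operatorname{tr}\Sigma+\|M(x)-x\|^2.$$

This proves (10) and the first inequality in (11).

The minimum of the objective is at least $e_T(x)/2$. A point mass at a nearest element of $\mathcal O$ has objective at most $d^2+TL$. This proves the second inequality in (11).

Finally, for $\beta\ge0$ define

$$\varphi(\beta)=\min_w\{\beta\,\mathcal E(w)+D_{\rm KL}(w\|{\rm unif})\}.$$

This function is concave and Lipschitz, with $\varphi(0)=0$ and $\varphi(\beta)\le\beta d^2+L$. Wherever it is differentiable, its derivative is the value of $\mathcal E$ at the minimizer, which is at least $e_{1/\beta}(x)/2$. Substituting $\beta=1/T$ gives

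$$\int_{T_0}^\infty e_T(x)\,\frac{dT}{T^2}=\int_0^{1/T_0}e_{1/\beta}(x)\,d\beta\le2\varphi(1/T_0)\le\frac{2d^2}{T_0}+2L,$$

which is (12).
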